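# On Sparse Cholesky Approximation with Hallucinated Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a conjecture of Schäfer, Katzfuss and Owhadi that observation noise preserves the exponential decay of Gaussian process Cholesky factors. We then extend the resulting sparse approximation to every Matérn kernel and every set of inputs, by conditioning on sites that are never observed.

## 1 Introduction

Gaussian process (GP) regression on $N$ inputs costs order $N^3$ with dense linear algebra. A widely used remedy is the approximation of Vecchia [1], which orders the inputs and lets each function value depend on only a few earlier ones. It amounts to a sparse Cholesky factorization of the precision matrix, and it underlies nearest-neighbour GPs [2] and their latent and variational relatives [3, 4].

The main accuracy guarantee is due to Schäfer, Katzfuss and Owhadi [5], building on [6]. In $d$ dimensions, $O(\ln^d(N/\varepsilon))$ neighbours per input give Kullback–Leibler (KL) error $\varepsilon$, under four assumptions:

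1. The observations have no noise.
2. The kernel is the Green's function of a local operator of integer order.
3. The process is pinned to zero on a boundary.
4. The inputs are evenly spread.

Every Matérn kernel violates the third assumption. In the plane, the usual smoothness values $\nu=1/2,3/2,5/2$ also violate the second. Section 3.3.3 of [5] leaves the last three restrictions open. Section 4.1 describes noise as a major open problem, proposes to factor the posterior precision, and conjectures that this factor also decays exponentially. Later analysis [7] keeps the boundary condition, and recent work [8] still quotes the guarantee in its original form.

**Contributions.** We prove the noise conjecture, with constants that do not depend on the noise variances. We remove the other three assumptions with Hallucinated Vecchia (H-Vecchia), which adds unobserved sites around the data, if necessary in one extra dimension. It achieves error exponentially small in a power of the number of neighbours, for every Matérn kernel and arbitrary inputs. To our knowledge, no such guarantee was known for a Vecchia approximation. We also give an algorithm, Twice-Projected Cholesky (TP-Chol), that computes the posterior factor with nearly linearly many operations and kernel evaluations.

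The approach comes from batch Bayesian optimization. There, Chowdhury and Gopalan [9], following Desautels et al. [10], condition on queries whose values are unavailable. They measure the effect by a conditional mutual information, and they control that information with a well-spread initial design. We carry all three steps over to sparse approximation.

## 2 Problem Statement

Let $f\sim GP(0,K)$ on an open set $\Omega\subseteq\mathbb R^D$, and let $z_1,\dots,z_n\in\Omega$ be distinct sites. At $z_j$ we observe $y_j$, which is $f(z_j)$ plus independent Gaussian noise of variance $\lambda_j\in(0,\infty]$. The value $\lambda_j=\infty$ marks an unobserved site, such as a test input, and we then put $y_j=0$. Write
$$\Theta=[K(z_i,z_j)]_{i,j},\qquad R^{-1}=\mathrm{diag}(1/\lambda_j),\qquad A=\Theta^{-1}+R^{-1}.$$
The posterior of $(f(z_j))_j$ is $P=\mathcal N(\mu,A^{-1})$, with $\mu=A^{-1}R^{-1}y$. The prior is the case $R^{-1}=0$.

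Let $U$ be the lower triangular Cholesky factor of $A^{-1}$, and let $T=U^{-\top}=AU$. Then $A=TT^\top$, so $T$ is the Cholesky factor of the posterior precision in reversed order. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball.

**Approximation error.** Given scales $h_1\ge\dots\ge h_n>0$ and a radius $\rho$, the neighbours of $z_i$ are
$$S_i=\{z_j: j<i,\ |z_j-z_i|\le\rho h_i\}.$$
The Vecchia approximation of $P$ is $\hat P=\prod_i P\big(f(z_i)\mid f(S_i)\big)$. Its precision has a triangular factor with at most $|S_i|+1$ nonzeros in column $i$. We want $\mathrm{KL}(P\|\hat P)\le\varepsilon$ with polylogarithmic $|S_i|$.

**Regularity assumptions.** We treat two settings.

*(G) The setting of [5].* Here $D=d$, the domain $\Omega$ is bounded and Lipschitz, and $p>d/2$ is an integer. The kernel $K$ is the Green's function of a bounded, invertible, symmetric, positive operator $\mathcal L:H_0^p(\Omega)\to H^{-p}(\Omega)$. The operator is local: $\int u\mathcal Lv=0$ when $u$ and $v$ have disjoint supports. The sites are in maximin order. That is, $z_i$ is a remaining site farthest from $\{z_1,\dots,z_{i-1}\}\cup\partial\Omega$, and $h_i$ is that distance. For a fixed $\delta>0$, every point of $\Omega$ lies within $h_n/\delta$ of a site or of $\partial\Omega$.

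*(M) Matérn regression.* The kernel $k$ on $\mathbb R^d$ has unit variance and spectral density proportional to $(1+|\omega|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$. Other length scales are handled by rescaling the inputs. The inputs form an arbitrary set $X$ of $N$ points. We let $q$ be the smaller of $1$ and their minimum pairwise distance.

## 3 Algorithms

**Measuring the error by hallucinated information.** Let $\sigma_S^2(z)$ be the variance of $f(z)$ given $y$ and the exact values $f(S)$. Let $F_i=\{z_1,\dots,z_{i-1}\}\setminus S_i$ be the batch of sites dropped at step $i$. Then
$$\mathrm{KL}(P\|\hat P)=\sum_{i=1}^n I\big(f(z_i);f(F_i)\mid f(S_i),y\big)=\sum_{i=1}^n\ln\frac{\sigma_{S_i}(z_i)}{\sigma_{S_i\cup F_i}(z_i)}.\tag{1}$$
Each term is the hallucinated information of [9], with $F_i$ as the pending batch. It depends on where the sites are and not on their values.

We can therefore reduce it by adding well-placed sites with $\lambda_j=\infty$, which we call hallucinated sites. In contrast to [9], their values are integrated out at the end, so they leave the exact posterior on $X$ unchanged.

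**Leaving the input space.** Our analysis needs a kernel whose reproducing kernel Hilbert space (RKHS) has a local inner product. If $s$ is an integer, $k$ has this property, and we take $D=d$ and $K=k$. Otherwise we take $D=d+1$ and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. Lemma 7 then gives a local kernel $K$ on $\mathbb R^D$ that restricts exactly to $k$. Whenever $2\nu$ is an integer, $K$ is simply the Matérn kernel on $\mathbb R^D$ with the same $\nu$.

**Hallucinated Vecchia (H-Vecchia) algorithm.** Algorithm 1 surrounds $X$ with lattices at all scales, each about $\rho$ cells thick. Every site beyond the coarsest level then lies deep inside the previous lattice.

> **Algorithm 1: H-Vecchia**
>
> **Input:** inputs $X$, radius $\rho\ge2\sqrt D$.
>
> 1. Set $L=\lceil\log_2(2\sqrt D/q)\rceil$.
> 2. For $\ell=0,\dots,L$, let $G_\ell=\{z\in2^{-\ell}\mathbb Z^D:\mathrm{dist}(z,X)\le\rho2^{-\ell}\}$.
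> 3. Give each point of $\bigcup_\ell G_\ell$ the least level $\ell$ at which it appears, and the scale $2^{-\ell-1}$. List the points by increasing level.
> 4. For each $x\in X$, move a nearest point of $G_L$ to $x$, keeping its scale and its place in the list.
> 5. Set $\lambda_j=\infty$ at all sites outside $X$, and form the sets $S_i$.

**Twice-Projected Cholesky (TP-Chol) algorithm.** The Vecchia factor of the prior comes from small kernel matrices. The posterior is harder, because the entries of $A^{-1}$ are not available. Algorithm 2 builds $U$ from fine scales to coarse ones by truncated orthogonalization. It projects twice, so errors in earlier columns enter only at second order.

> **Algorithm 2: TP-Chol**
>
> **Input:** kernel $K$, sites, scales, radius $\rho$, noise precision $R^{-1}$.
>
> 1. For each $i$, regress $f(z_i)$ on $f(S_i)$ under the prior. Let $b_i\in\mathbb R^n$ be the weights and $s_i^2$ the residual variance.
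> 2. Let $V$ have columns $(e_i-b_i)/s_i$. Keep $\hat A=VV^\top+R^{-1}$ in factored form.
> 3. For $i=n,\dots,1$:
>    - Let $\hat U_+$ consist of the columns $\hat U_{i+1},\dots,\hat U_n$.
>    - Compute $v=(I-\hat U_+\hat U_+^\top\hat A)^2e_i$.
>    - Set $v_j=0$ whenever $|z_j-z_i|>\rho h_i$.
>    - Set $\hat U_i=v/(v^\top\hat Av)^{1/2}$.

**Note:** Several ingredients have precedents. Unobserved reference sites appear in [2, 3], and domains are routinely padded in the method of [11]. The extra dimension is a variant of the Caffarelli–Silvestre extension [12], used for hierarchical matrices in [13]. Our decay proof adapts the cutoff iteration of [14] and the scattered-zeros estimates of [15]. Algorithm 2 combines the approximate inverse of [16] with classical reorthogonalization.

## 4 Error Bounds for H-Vecchia and TP-Chol

In setting (G), constants depend only on $d,p,\delta,\Omega,\|\mathcal L\|$ and $\|\mathcal L^{-1}\|$. In setting (M), they depend only on $\nu$ and $d$.

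**Theorem 1 (Exponential decay with noise).** *In setting (G), there are constants $C,c>0$ such that, for all noise variances $\lambda_j\in(0,\infty]$,*
$$|T_{ji}|\le Cn^{p/d-1/2}\exp\big(-c|z_i-z_j|/h_i\big)\qquad\text{for all } j<i.$$
*Moreover, $\mathrm{KL}(P\|\hat P)\le Cne^{-c\rho}$ for all $\rho\ge C$.*

This is the decay conjectured in [5, Section 4.1], for the same ordering and with no added sites. Neither bound involves $R$. The theorem therefore covers arbitrarily uneven noise, missing observations, and Laplace approximations for factorized log-concave likelihoods.

**Theorem 2 (Error bound for H-Vecchia).** *In setting (M), there are constants $C,c>0$ such that the following holds for all $X$, all noise variances and all $\rho\ge C$. Algorithm 1 produces $n\le CN\rho^D\ln(2/q)$ sites, each with at most $(2\rho+1)^D$ neighbours, where $D\le d+1$. The marginal of $P$ on $X$ is the exact Matérn posterior, and*
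$$\mathrm{KL}(P\|\hat P)\le CN\ln(2/q)\,e^{-c\rho}.$$

Thus $O\big(\ln^D(N\ln(4/q)/\varepsilon)\big)$ neighbours give error $\varepsilon\le1/2$, and the same error bound passes to the marginal on $X$. The neighbour count does not depend on the noise or on the diameter of $X$. It depends only doubly logarithmically on how tightly the inputs cluster.

**Theorem 3 (Error and cost of TP-Chol).** *Let $0<\varepsilon\le1/2$ and $\lambda=\min\{1,\min_j\lambda_j\}$. Put $\tau=\ln(n/(\varepsilon\lambda))$ in setting (G) and $\tau=\ln(N/(\varepsilon\lambda q))$ in setting (M). Take $\rho=C\tau$ for a sufficiently large constant $C$.*

*Then Algorithm 2 returns $\hat U$ with $O(\tau^{D+1})$ nonzeros per row and $\|\hat U-U\|_F\le\varepsilon$. The total number of real-arithmetic operations and evaluations of $K$ is $O(n\tau^{3d+1})$ in setting (G) and $O(N\tau^{4D+2})$ in setting (M). The same budget yields:*

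- *the posterior mean, to Euclidean error $\varepsilon|y|$;*
- *all posterior variances and all $T_{ji}$ with $z_j\in S_i\cup\{z_i\}$, each to error $\varepsilon$;*
- *the log marginal likelihood, to error $\varepsilon(1+|y|^2)$;*
- *a sample within 2-Wasserstein distance $\varepsilon(1+|y|)$ of $P$.*

For comparison, hierarchical-matrix approximations of the inverse kernel matrix are known to exist for scattered inputs and integer $s$ [17]. Theorem 3 is constructive, includes noise, and allows fractional $s$.

**Challenges and future work.** When $2\nu$ is not an integer, we have no closed form for the extended kernel $K$. Theorem 2 is unaffected, but Theorem 3 then counts evaluations of $K$ without bounding their cost. Theorem 2 makes no claim about Vecchia approximations that use only the sites in $X$. We also leave open the stability of the particular incomplete Cholesky routine used in [5]. Finally, we have not optimized the logarithmic factors or run experiments.

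## References

[1] A. V. Vecchia. Estimation and model identification for continuous spatial processes. *JRSS B*, 1988.

[2] A. Datta, S. Banerjee, A. O. Finley, A. E. Gelfand. Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *JASA*, 2016.

[3] M. Katzfuss, J. Guinness. A general framework for Vecchia approximations of Gaussian processes. *Statistical Science*, 2021.

[4] J. Cao, M. Kang, F. Jimenez, H. Sang, F. Schäfer, M. Katzfuss. Variational sparse inverse Cholesky approximation for latent Gaussian processes via double Kullback–Leibler minimization. *ICML*, 2023.

[5] F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*, 2021. arXiv:2004.14455.

[6] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.

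[7] M. Kang, F. Schäfer, J. Guinness, M. Katzfuss. Asymptotic properties of Vecchia approximation for Gaussian processes. Preprint, 2024.

[8] P. Nag, M. Katzfuss. From sparse precision to sparse covariance factors: nearest-neighbor Vecchia for high-dimensional spatio-temporal filtering. arXiv:2611.36692, 2026.

[9] S. R. Chowdhury, A. Gopalan. On batch Bayesian optimization. arXiv:1911.01032, 2019.

[10] T. Desautels, A. Krause, J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

[11] F. Lindgren, H. Rue, J. Lindström. An explicit link between Gaussian fields and Gaussian Markov random fields. *JRSS B*, 2011.

[12] L. Caffarelli, L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. PDE*, 2007.

[13] M. Karkulik, J. M. Melenk. H-matrix approximability of inverses of discretizations of the fractional Laplacian. *Adv. Comput. Math.*, 2019.

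[14] A. Målqvist, D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 2014.

[15] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

[16] M. Benzi, C. D. Meyer, M. Tůma. A sparse approximate inverse preconditioner for the conjugate gradient method. *SIAM J. Sci. Comput.*, 1996.

[17] N. Angleitner, M. Faustmann, J. M. Melenk. H-inverses for RBF interpolation. *Adv. Comput. Math.*, 2023.

[18] S. C. Brenner, L. R. Scott. *The Mathematical Theory of Finite Element Methods*, 3rd edition. Springer, 2008.

# Appendix

## A Relevant Definitions and Results

Fix integers $D,p\ge1$ and a real $a\ge0$ with $2p>D+a$. Let $t(z)$ be the absolute value of the last coordinate of $z\in\mathbb R^D$. For a measurable set $O$, define
$$|u|_{j,O}^2=\int_O|\nabla^ju|^2\,t(z)^a\,dz,\qquad \|u\|_O^2=\sum_{j=0}^p\binom pj|u|_{j,O}^2,\qquad \|u\|=\|u\|_{\mathbb R^D}.$$
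Here $|\nabla^ju|^2$ is the sum of squares of all $D^j$ partial derivatives of order $j$. The constants $C,c$ may change from line to line. They never depend on the sites or the noise.

**Lemma 1 (Weighted polynomial approximation).** *Let $Q$ be a closed axis-parallel cube of side $H$ whose interior misses $\{t=0\}$, and let $t_Q=\max_Qt$. For smooth $u$, there is a polynomial $\pi$ of degree less than $p$, linear in $u$, such that*
$$\sup_Q|u-\pi|\le CH^{p-D/2}t_Q^{-a/2}|u|_{p,Q},\qquad |u-\pi|_{j,Q}\le CH^{p-j}|u|_{p,Q}\quad(0\le j<p).$$
*Consequently, $\sup|u|\le C\|u\|$.*

**Proof.** Let $B$ be the ball of radius $H/4$ at the centre of $Q$, and let $\pi$ be the Taylor polynomial of $u$ averaged over $B$. Sobolev's integral representation [18, Sections 4.1–4.2] states that, for $z\in Q$ and $j<p$,
$$|\nabla^j(u-\pi)(z)|\le C\int_{\mathrm{conv}(z,B)}|z-z'|^{p-j-D}|\nabla^pu(z')|\,dz'.$$

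We have $t_Q\ge H$, so $t\ge t_Q/4$ on $B$. Write a point of the integration region as $z'=(1-\theta)z+\theta z''$ with $z''\in B$. Then $\theta\ge|z-z'|/(\sqrt DH)$. Since $t$ is affine on $Q$,
$$t(z')\ge\frac{t_Q|z-z'|}{4\sqrt DH}\qquad\text{and}\qquad t(z')\ge\frac{t(z)}4.$$

By the first inequality and Cauchy–Schwarz,
$$|(u-\pi)(z)|^2\le C|u|_{p,Q}^2\,(H/t_Q)^a\int_{|v|\le\sqrt DH}|v|^{2p-2D-a}\,dv.$$
The integral equals $CH^{2p-D-a}$ because $2p>D+a$. This proves the first claim.

For the second claim, multiply the representation by $t(z)^{a/2}$ and use $t(z)\le4t(z')$ inside the integral. Young's convolution inequality then applies, with $\int_{|v|\le\sqrt DH}|v|^{p-j-D}dv=CH^{p-j}$.

Finally, take $H=1$. Norms on polynomials of degree less than $p$ are equivalent, so
$$\sup_Q|\pi|\le C\|\pi\|_{L^2(B)}\le C\big(\|u\|_{L^2(B)}+\sup_Q|u-\pi|\big)\le C\|u\|_Q.$$
Unit cubes of this kind cover $\mathbb R^D$. ∎

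Let $W(\Omega)$ be the completion of $C_c^\infty(\Omega)$ in $\|\cdot\|$. By Lemma 1, Cauchy sequences converge uniformly. Off the null set $\{t=0\}$, their derivatives converge to the weak derivatives of the limit. Hence $W(\Omega)$ is an RKHS of continuous functions on $\mathbb R^D$ that vanish outside $\Omega$. It is closed under multiplication by smooth bounded functions with bounded derivatives, and Lemma 1 extends to it by continuity.

**Definition 1 (Local kernel).** A kernel $K$ is *local* if its RKHS is $W(\Omega)$, its norm satisfies $\Gamma^{-1}\|u\|^2\le\|u\|_K^2\le\Gamma\|u\|^2$ for a constant $\Gamma\ge1$, and $\langle u,v\rangle_K=0$ whenever $u$ and $v$ have disjoint supports.

The next lemma shows that a function with dense zeros can be cut off cheaply.

**Lemma 2 (Cutoffs).** *There is a constant $b\ge2$ with the following property. Let $Q$ be as in Lemma 1 and let $u\in W(\Omega)$. Suppose that $H\ge1$, or that every point of $Q$ is within $H/b$ of a zero of $u$. If $\chi$ is smooth and $|\nabla^j\chi|\le C_0H^{-j}$ for $0\le j\le p$, then $\|\chi u\|_Q\le CC_0\|u\|_Q$.*

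**Proof.** For $H\ge1$, this is the product rule. Let $H<1$. Apply the hypothesis to points at distance at least $H/b$ from $\partial Q$. This shows that every point of $Q$ is within $(1+\sqrt D)H/b$ of a zero of $u$ that lies in $Q$.

At such a zero, $|\pi|=|u-\pi|$. Also $\sup_Q|\nabla^j\pi|\le CH^{-j}\sup_Q|\pi|$. The case $j=1$ gives $\sup_Q|\pi|\le2\sup_Q|u-\pi|$ once $b$ is large. By Lemma 1,
$$|\pi|_{j,Q}\le CH^{-j}(H^Dt_Q^a)^{1/2}\sup_Q|\pi|\le CH^{p-j}|u|_{p,Q}.$$
Hence $|u|_{j,Q}\le CH^{p-j}|u|_{p,Q}$ for all $j\le p$. The product rule now gives $|\chi u|_{j,Q}\le CC_0H^{p-j}|u|_{p,Q}\le CC_0\|u\|_Q$. ∎

Define the posterior energy by
$$E(u,v)=\langle u,v\rangle_K+\sum_j\lambda_j^{-1}u(z_j)v(z_j),\qquad E(u)=E(u,u).$$

**Lemma 3 (Variance as minimum energy).** *Let $K$ be local. For $v\in\mathbb R^n$, finite $S\subset\Omega$ and $z\in\Omega\setminus S$,*
$$v^\top Av=\min\{E(u):u(z_j)=v_j\ \text{for all } j\},\qquad \sigma_S^{-2}(z)=\min\{E(u):u(z)=1,\ u|_S=0\}.$$

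**Proof.** Smooth bump functions interpolate arbitrary values on a finite set, so all the kernel matrices involved are invertible.

Restrict $\Theta$ and $R$ to the observed sites for this paragraph, and put $w=(\Theta+R)^{-1}(K(z_j,z))_j$. The posterior covariance function is $K_R(z,\cdot)=K(z,\cdot)-\sum_jw_jK(z_j,\cdot)$. Its value at an observed site $z_j$ is $\lambda_jw_j$. Hence $E(K_R(z,\cdot),u)=u(z)$, so $K_R$ is the reproducing kernel for $E$.

In any RKHS, the least squared norm of an interpolant is the quadratic form of the inverse kernel matrix. This gives the first identity. It also gives the second, because a diagonal entry of an inverse covariance matrix is an inverse conditional variance. ∎

**Lemma 4 (Hallucinated information).** *Identity (1) holds.*

**Proof.** By the chain rule, $\mathrm{KL}(P\|\hat P)$ is the sum over $i$ of
$$\mathbb E_P\ln\frac{P(f(z_i)\mid f(S_i\cup F_i))}{P(f(z_i)\mid f(S_i))}.$$
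This is the stated conditional mutual information. As in [10, Proposition 1], it is a difference of two Gaussian entropies, and so equals the log ratio of the standard deviations. ∎

Let $u_i$ be the minimizer in Lemma 3 for $z=z_i$ and $S=\{z_1,\dots,z_{i-1}\}$. Let $\mathbf u_i$ be its vector of values at the sites, and put $\sigma_i=E(u_i)^{-1/2}$. Then $\mathbf u_i$ minimizes $v^\top Av$ subject to $v_i=1$ and $v_j=0$ for $j<i$. It is therefore $A$-orthogonal to every $e_j$ with $j>i$. The vectors $\sigma_i\mathbf u_i$ are thus $A$-orthonormal and form a lower triangular matrix with positive diagonal. So column $i$ of $U$ is
$$U_i=\sigma_i\mathbf u_i.\tag{2}$$

## B Analysis of the Decay with Noise

The main step is to localize the minimizer in Lemma 3. Noise does not affect the constants, because multiplying by a cutoff with values in $[0,1]$ cannot increase the noise part of the energy.

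**Lemma 5 (Localization).** *Let $K$ be local, let $S\subset\Omega$ be finite, and let $z\in\Omega\setminus S$. Let $g>0$ and $r\ge4\sqrt D\,bg$. Suppose that $g\ge1$, or that every point of $B(z,r)$ is within $g$ of $S\cup\Omega^c$. Let $u$ be the minimizer for $\sigma_S^{-2}(z)$. Then some $v\in W(\Omega)$ supported in $B(z,r)$ satisfies $v(z)=1$, $v|_S=0$ and*
$$E(v)-E(u)=E(u-v)\le Ce^{-cr/g}E(u).$$
*In particular, $\sigma_S^2(z)/\sigma_{S\cup F}^2(z)\le1+Ce^{-cr/g}$ for every finite $F\subset\Omega\setminus B(z,r)$.*

**Proof.** Tile $\mathbb R^D$ by cubes of side $H=bg$ with vertices in $H\mathbb Z^D$. Let $Q_0$ be a tile containing $z$, and let $Q_j$ be the concentric closed cube of side $(2j+1)H$. Let $J\ge0$ be the largest integer with $\sqrt D(3J+4)H\le r$. Then $Q_{3J+3}\subset B(z,r)$. Since $u$ vanishes on $S\cup\Omega^c$, Lemma 2 applies to $u$ on every tile of $Q_{3J+3}$.

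Define the energy outside $Q_j$ by
$$m_j=\|u\|_{\mathbb R^D\setminus Q_j}^2+\sum_{z_l\notin Q_j}\lambda_l^{-1}u(z_l)^2.$$
Fix $0\le j\le3J$. Choose smooth $\chi,\psi:\mathbb R^D\to[0,1]$, with derivatives of order $i\le p$ bounded by $CH^{-i}$, such that:

- $\chi=0$ on $Q_{j+1}$, and $\chi=1$ outside $Q_{j+2}$;
- $\psi=1$ near the closure of $Q_{j+2}\setminus Q_{j+1}$, and $\psi$ is supported in the interior of $Q_{j+3}\setminus Q_j$.

The function $\chi u$ vanishes on $S\cup\{z\}$, so minimality gives $E(u,\chi u)=0$. The supports of $(1-\psi)\chi$ and $1-\chi$ are disjoint. So are the supports of $\chi$ and $(1-\psi)(1-\chi)$. By locality,
$$E(\chi u)=-E\big(\chi u,(1-\chi)u\big)=-E\big(\psi\chi u,\ \psi(1-\chi)u\big).$$
Apply Cauchy–Schwarz to the right side. Bound the RKHS part of each factor by Lemma 2 on the tiles of $Q_{j+3}\setminus Q_j$, and bound the noise part using $0\le\chi,\psi\le1$. This gives
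$$E(\chi u)\le C(m_j-m_{j+3}).\tag{3}$$

Outside $Q_{j+2}$ we have $\chi u=u$, so $m_{j+3}\le\Gamma E(\chi u)$. With (3), this gives $m_{j+3}\le\vartheta m_j$, where $\vartheta=C\Gamma/(1+C\Gamma)<1$. Therefore
$$m_{3J}\le\vartheta^Jm_0\le\vartheta^J\Gamma E(u).$$

Now take $j=3J$ and $v=(1-\chi)u$. By (3), $E(u-v)\le C\vartheta^JE(u)\le Ce^{-cr/g}E(u)$. The relation $E(u,\chi u)=0$ gives $E(v)=E(u)+E(u-v)$. The last claim follows from Lemma 3, since $v$ also vanishes on $F$. ∎

**Definition 2 (Padded list).** Sites $z_1,\dots,z_n$ with nonincreasing scales $h_i$ are *$(\rho,\beta)$-padded* if both conditions below hold for every $i$. Here $Z_i=\{z_1,\dots,z_{i-1}\}\cup\Omega^c$.

1. $\mathrm{dist}(z_i,Z_i)\ge h_i$.
2. Either $\beta h_i\ge1$, or every point of $B(z_i,\rho h_i)$ is within $\beta h_i$ of $Z_i$.

The first condition makes $z_1,\dots,z_i$ pairwise $h_i$-separated. Comparing volumes gives $|S_i|\le(2\rho+1)^D$.

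**Lemma 6 (Accuracy on padded lists).** *Let $K$ be local and let the list be $(\rho,\beta)$-padded. There are constants $C,c>0$, depending only on $D,p,a,\Gamma,\beta$, such that for $\rho\ge C$,*
$$\mathrm{KL}(P\|\hat P)\le Cne^{-c\rho},\qquad |U_{ji}|\le Ce^{-c\rho}\ \text{ whenever }|z_j-z_i|>\rho h_i.$$

**Proof.** Take $g=\beta h_i$ and $r=\rho h_i/2$, with $\rho\ge8\sqrt D\,b\beta$. Any earlier site within $g$ of $B(z_i,r)$ belongs to $S_i$. So Lemma 5 applies with $S=S_i$ and $F=F_i$, and each term of (1) is at most $Ce^{-c\rho}$.

Lemma 5 also applies with $S=\{z_1,\dots,z_{i-1}\}$, giving a localization $v$ of $u_i$. If $|z_j-z_i|>\rho h_i$, then $v(z_j)=0$. By (2) and Lemma 1,
$$|U_{ji}|=\sigma_i|(u_i-v)(z_j)|\le C\sigma_iE(u_i-v)^{1/2}\le Ce^{-c\rho}.\qquad∎$$

We also need explicit interpolants. Put $h=\min\{1,h_n\}$. Let $\phi_j$ be a scaled copy of a fixed smooth bump, supported in $B(z_j,h/3)$, with $\phi_j(z_j)=1$. On a padded list, these supports are disjoint and lie in $\Omega$. By scaling,
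$$\|\phi_j\|_K^2\le C\,(1+t(z_j))^a\,h^{D-2p}.\tag{4}$$

### B.1 Proof of Theorem 1

The RKHS of $K$ is $H_0^p(\Omega)$, with $\langle u,v\rangle_K=\int u\mathcal Lv$. Cauchy–Schwarz for this form gives $\|\mathcal Lu\|_{H^{-p}}^2\le\|\mathcal L\|\,\|u\|_K^2$. Since $\mathcal L$ and $\mathcal L^{-1}$ are bounded, $\|\cdot\|_K$ is equivalent to the $H^p$ norm. So $K$ is local, with $a=0$.

In maximin order, the scales are nonincreasing and every site is within $h_i$ of $Z_i$. Every point of $\mathbb R^d$ is therefore within $h_i+h_n/\delta$ of $Z_i$. Hence the list is $(\rho,\beta)$-padded for every $\rho$, with $\beta=1+1/\delta$. Lemma 6 gives the KL bound.

Now let $j<i$. The function $u_i$ is $E$-orthogonal to all functions that vanish at every site. By Lemma 3, $(A\mathbf u_i)_j=E(u_i,\phi_j)$. The product $u_i\phi_j$ vanishes at every site, so the noise term drops out:
$$T_{ji}=\sigma_i(A\mathbf u_i)_j=\sigma_i\langle u_i,\phi_j\rangle_K.$$

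Put $r=|z_i-z_j|/2$ and $g=\beta h_i$. If $r\ge4\sqrt D\,bg$, Lemma 5 gives a localization $v$ of $u_i$ whose support misses that of $\phi_j$. Then
$$|T_{ji}|=\sigma_i|\langle u_i-v,\phi_j\rangle_K|\le Ce^{-c|z_i-z_j|/h_i}\|\phi_j\|_K.$$
For smaller $r$, the same bound follows from $\sigma_i\|u_i\|_K\le1$ after enlarging $C$.

Finally, fix a ball $B(x_0,2r_0)\subset\Omega$. Either $h_n/\delta\ge r_0$, or $n$ balls of radius $h_n/\delta$ cover $B(x_0,r_0)$. In both cases $h_n\ge cn^{-1/d}$. So (4) gives $\|\phi_j\|_K\le Cn^{p/d-1/2}$. ∎

## C Error Analysis for the H-Vecchia Algorithm

### C.1 Useful Lemmas

**Lemma 7 (Local extension of a Matérn kernel).** *If $s$ is an integer, $k$ is local on $\mathbb R^d$. Otherwise, $k$ is the restriction of a local kernel $K$ on $\mathbb R^{d+1}$ that depends only on $\nu$ and $d$. If $s+1/2$ is an integer, $K$ is the Matérn kernel of smoothness $\nu$ on $\mathbb R^{d+1}$.*

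**Proof.** Write $\alpha=(1+|\omega|^2)^{1/2}$ and use the unitary Fourier transform. The RKHS of $k$ is $H^s(\mathbb R^d)$, with squared norm proportional to $\|u\|_{H^s}^2=\int\alpha^{2s}|\hat u|^2d\omega$. For integer $s$, this equals $\|u\|^2$ with $p=s$ and $a=0$.

Otherwise, set
$$D=d+1,\qquad p=\lceil s+1/2\rceil,\qquad a=2p-2s-1\in[0,2).$$
Then $2p-D-a=2\nu>0$. Let $K_0$ be the reproducing kernel of $(W(\mathbb R^D),\|\cdot\|)$, which is local.

Take the Fourier transform in the first $d$ coordinates. The identity $\sum_j\binom pj\binom ji|\omega|^{2(j-i)}=\binom pi\alpha^{2(p-i)}$ gives
$$\|u\|^2=\int\mathcal Q_\alpha\big(\hat u(\omega,\cdot)\big)\,d\omega,\qquad \mathcal Q_\alpha(\varphi)=\sum_{i=0}^p\binom pi\alpha^{2(p-i)}\int_{\mathbb R}|\varphi^{(i)}(t)|^2|t|^a\,dt.$$
A change of variables shows that $\mathcal Q_\alpha(\varphi(\alpha\,\cdot))=\alpha^{2s}\mathcal Q_1(\varphi)$.

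Let $c_*=\inf\{\mathcal Q_1(\varphi):\varphi\in C_c^\infty(\mathbb R),\ \varphi(0)=1\}$. It is positive by Lemma 1 in dimension one. Applying the scaling identity at each frequency gives
$$\|u\|^2\ge c_*\|u(\cdot,0)\|_{H^s}^2,$$
first for $u\in C_c^\infty$ and then on $W(\mathbb R^D)$ by density.

Conversely, take a real $u_0$ with $\hat u_0\in C_c^\infty(\mathbb R^d)$ and any real $\varphi$ admissible for $c_*$. The formula $\hat u(\omega,t)=\hat u_0(\omega)\varphi(\alpha t)$ defines a Schwartz function, which lies in $W(\mathbb R^D)$. It satisfies $u(\cdot,0)=u_0$ and $\|u\|^2=\mathcal Q_1(\varphi)\|u_0\|_{H^s}^2$. Such $u_0$ are dense in $H^s$. Hence, for all points $x_i\in\mathbb R^d$ and weights $w_i$,
$$\sum_{i,j}w_iw_jK_0(x_i,x_j)=\sup_{u\ne0}\frac{\big(\sum_iw_iu(x_i,0)\big)^2}{\|u\|^2}=\frac1{c_*}\sup_{u_0\ne0}\frac{\big(\sum_iw_iu_0(x_i)\big)^2}{\|u_0\|_{H^s}^2}.$$
The right side is a fixed multiple of $\sum_{i,j}w_iw_jk(x_i,x_j)$. So a multiple $K$ of $K_0$ restricts to $k$.

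If $s+1/2$ is an integer, then $a=0$ and $\|\cdot\|$ is the $H^p(\mathbb R^{d+1})$ norm. In that case $K$ is Matérn with smoothness $p-(d+1)/2=\nu$. ∎

**Lemma 8 (The hallucinated design is padded).** *Algorithm 1 is well defined, and its list is $(\rho,3\sqrt D)$-padded in $\Omega=\mathbb R^D$.*

**Proof.** A nearest point of $2^{-L}\mathbb Z^D$ to an input lies in $G_L$, and it moves by at most $2^{-L-1}$ in the maximum norm. Distinct inputs are at least $q/\sqrt D\ge2^{1-L}$ apart in that norm. So no lattice point is claimed twice.

Let $z_i$ have level $\ell$, and let $j<i$. Before the moves, $z_i$ and $z_j$ were distinct points of $2^{-\ell}\mathbb Z^D$. If at most one of them moved, or if $\ell<L$, they remain at least $2^{-\ell-1}=h_i$ apart. Otherwise both are inputs and $\ell=L$, so they are at least $q\ge h_i$ apart. This proves the first condition.

For the second condition, level $0$ has $3\sqrt Dh_i\ge1$. Let $\ell\ge1$ and $z\in B(z_i,\rho h_i)$. A nearest point $z'$ of $2^{1-\ell}\mathbb Z^D$ to $z$ satisfies $|z-z'|\le\sqrt D2^{-\ell}$. Hence
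$$\mathrm{dist}(z',X)\le(\sqrt D+\rho/2+\rho)2^{-\ell}\le\rho2^{1-\ell}.$$
So $z'\in G_{\ell-1}$, and it precedes $z_i$ in the list. After a possible move, it lies within $\sqrt D(2^{-\ell}+2^{-L-1})\le3\sqrt Dh_i$ of $z$. ∎

### C.2 Proof of Theorem 2

By Lemma 7, $f(X)$ has the Matérn prior. All observations are at sites in $X$, so the marginal of $P$ on $X$ is the Matérn posterior.

Each $G_\ell$ has at most $N(2\rho+1)^D$ points, and $L+1\le C\ln(2/q)$. This bounds $n$. By Lemma 8 the list is padded, which bounds $|S_i|$. Lemma 6 gives
$$\mathrm{KL}(P\|\hat P)\le CN\rho^D\ln(2/q)e^{-c\rho}.$$
Adjusting the constants absorbs the factor $\rho^D$. ∎

## D Error Analysis for the TP-Chol Algorithm

For matrices, $\|\cdot\|$ is the operator norm. Put $\kappa=\max\{2,n,\|\Theta\|,\|A\|\}$. Then
$$\kappa^{-1}I\preceq\Theta^{-1}\preceq A\preceq\kappa I,\qquad\|U\|\le\sqrt\kappa,\qquad\kappa^{-1}\le\sigma_i^2\le\kappa,\qquad|\mathbf u_i|\le\kappa.$$

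**Lemma 9 (Stability).** *Let $K$ be local and let the list be $(\rho,\beta)$-padded. If $\rho\ge C\ln\kappa$ for a sufficiently large $C$, then $\|\hat U-U\|_F\le C\kappa^7e^{-c\rho}$.*

**Proof.** Let $\gamma_l$ be the eigenvalues of $\Theta^{1/2}VV^\top\Theta^{1/2}$. Lemma 6, applied to the prior, gives
$$\sum_l(\gamma_l-1-\ln\gamma_l)\le Cne^{-c\rho}\le1.$$
So $|\gamma_l-1|\le C\sqrt n\,e^{-c\rho}$ after reducing $c$. Together with the second bound of Lemma 6, this shows that a single number $\zeta=C\kappa^2e^{-c\rho}$ bounds both of the following:

- $\|\hat A-A\|$;
- the Euclidean norm of the part of any column $U_i$ outside $B(z_i,\rho h_i)$.

Put $\eta=100\kappa^4\zeta$. The assumption on $\rho$ ensures $\eta\le1/(450\kappa^6)$. We prove by downward induction that $\hat U_i$ is supported on indices $j\ge i$ and that $|\hat U_i-U_i|\le\eta$.

Let $U_+$ consist of the columns of $U$ after the $i$th, and let $\mathcal V=\mathrm{span}\{e_j:j>i\}$. Then $\Pi=U_+U_+^\top A$ is the $A$-orthogonal projection onto $\mathcal V$, and $(I-\Pi)e_i=\mathbf u_i$. Put $\Delta=\Pi-\hat U_+\hat U_+^\top\hat A$.

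The columns of $\hat U_+$ lie in $\mathcal V$. This gives the support claim for $\hat U_i$, as well as $(I-\Pi)\Delta=0$ and $\hat U_+^\top A\mathbf u_i=0$. Expanding $(I-\Pi+\Delta)^2e_i$ therefore yields
$$(I-\hat U_+\hat U_+^\top\hat A)^2e_i=\mathbf u_i+\Delta^2e_i-\hat U_+\hat U_+^\top(\hat A-A)\mathbf u_i.\tag{5}$$

By induction, $\|\hat U_+-U_+\|\le\sqrt\kappa\,\eta$ and $\|\hat U_+\|\le2\sqrt\kappa$. Hence $\|\Delta\|\le3\kappa^2\eta+4\kappa\zeta\le5\kappa^2\eta$. The last term of (5) has norm at most $4\kappa^2\zeta$. Truncation does not increase these errors, and it removes at most $\sqrt\kappa\,\zeta$ from $\mathbf u_i$. So the truncated vector $v$ satisfies
$$|v-\mathbf u_i|\le\eta':=25\kappa^4\eta^2+5\kappa^2\zeta.$$
Our choice of $\eta$ gives $9\kappa^{3/2}\eta'\le\eta$. In particular, $\kappa\eta'\le1/10$.

It remains to normalize. Put $v'=\sigma_iv$. Then $|v'-U_i|\le\sqrt\kappa\,\eta'$ and $|v'|\le2\sqrt\kappa$. Since $U_i^\top AU_i=1$,
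$$|v'^\top\hat Av'-1|\le3\kappa\eta'+4\kappa\zeta\le4\kappa\eta'\le2/5.$$
For $|x-1|\le2/5$ we have $|x^{-1/2}-1|\le|x-1|$. Therefore
$$|\hat U_i-U_i|\le\sqrt\kappa\,\eta'+8\kappa^{3/2}\eta'\le\eta.$$
This completes the induction, and $\|\hat U-U\|_F\le\sqrt n\,\eta\le C\kappa^7e^{-c\rho}$. ∎

### D.1 Proof of Theorem 3

**Conditioning.** Lemma 1 gives $K(z,z)\le C$, so $\|\Theta\|\le Cn$. Interpolating with the orthogonal bumps $\phi_j$ gives $\|\Theta^{-1}\|\le\max_j\|\phi_j\|_K^2$. In setting (G), $a=0$ and $h_n\ge cn^{-1/d}$. In setting (M), $h_n\ge cq$ and $t(z_j)\le\rho$.

Thus (4), the bound on $n$ and $\|R^{-1}\|\le1/\lambda$ give $\ln\kappa\le C(\tau+\ln\rho)$ in both settings. Let $C_1$ be any fixed exponent. If $\rho$ is a sufficiently large multiple of $\tau$, then Lemmas 9 and 6 bound both $\|\hat U-U\|_F$ and the KL error of the prior by $\varepsilon\kappa^{-C_1}$.

**Posterior quantities.** The posterior covariance is $UU^\top$, the mean is $\mu=UU^\top R^{-1}y$, and $T=AU$. If $\xi$ is a standard Gaussian vector, then $\mu+U\xi$ is an exact sample. By the Woodbury and determinant identities, minus twice the log marginal likelihood equals
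$$\sum_{\lambda_j<\infty}\ln(2\pi\lambda_j)+\ln\det\Theta-2\sum_i\ln U_{ii}+y^\top R^{-1}y-|U^\top R^{-1}y|^2.$$

In these formulas, replace $U$ by $\hat U$, $A$ by $\hat A$, and $\ln\det\Theta$ by $\sum_i\ln s_i^2$. By (1), the last replacement changes the value by twice the KL error of the prior. All matrices involved have norm at most $2\kappa$, and $U_{ii}\ge\kappa^{-1/2}$. The remaining errors are therefore amplified by at most a fixed power of $\kappa$, times the stated factors involving $|y|$. For the sample, we couple the two versions through the same $\xi$. Taking $C_1$ large proves the accuracy claims.

**Cost.** Group the scales into dyadic ranges. There are $M=O(\tau)$ ranges in both settings. Sites with scales in $[g,2g)$ are $g$-separated. So for any point $z$,
$$\#\{i:|z-z_i|\le8\rho h_i\}=O(M\rho^D).\tag{6}$$
In particular, $\hat U$ has $O(M\rho^D)$ nonzeros per row. Together, $V$ and $\hat U$ have $O(nM\rho^D)$ nonzeros. Forming $V$ takes $O(n\rho^{3D})$ operations.

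Consider iteration $i$. The matrix $\hat A$ is applied only to vectors supported on indices at least $i$. Since $V$ is upper triangular, only columns $l\ge i$ of $V$ and $\hat U$ contribute. Each such column is supported within $\rho h_l\le\rho h_i$ of $z_l$. So each multiplication by $V^\top$, $V$, $\hat U_+^\top$ or $\hat U_+$ enlarges the support radius by at most $\rho h_i$.

Iteration $i$ therefore reads only columns $l\ge i$ with $|z_l-z_i|\le8\rho h_i$, each a bounded number of times. This also covers the normalization and the product $\hat A\hat U_i$. By (6), each column is read in $O(M\rho^D)$ iterations, so the loop costs $O(nM^2\rho^{2D})$.

The required index sets are found by sorting the sites into grid cells at each dyadic scale, at cost $O(nM(\ln n+\rho^D))$. The other posterior quantities need only a bounded number of passes over $\hat U$. The total is
$$O\big(n(\rho^{3D}+M^2\rho^{2D})\big)=O(n\tau^{3D+1}).$$
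This is the claim for setting (G). In setting (M), Algorithm 1 generates and sorts $O(N\tau^{D+1})$ lattice points, and $n=O(N\tau^{D+1})$. The total there is $O(N\tau^{4D+2})$. ∎
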